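# Selling Priority in Queues Without Demand Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that operates an unobservable $M/M/1$ queue and knows the distribution of customer valuations but not the arrival rate. Customers share a positive delay cost and correctly anticipate their expected waits. Haviv and Randhawa (2014) determined the revenue that a single price can guarantee when valuations have a nondecreasing hazard rate and a density that is nonincreasing above the monopoly price. Under the same two conditions, we show that no revenue need be lost. A fixed price list for a lottery over preemptive priorities has a unique equilibrium at every arrival rate, and in it every joining customer pays exactly the optimal demand-dependent price. Among regular distributions, we characterize those for which a fixed menu can attain the optimum at every delay cost. With the hazard rate condition alone, the best guarantee is $3/4$, and with regularity alone it is $1/2$. The impossibility results cover menus with up-front prices and nonanticipating, work-conserving schedules that restart with each busy period.

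*Keywords:* priority pricing; unobservable queues; revenue optimization; robust mechanisms

## 1. Introduction

Many service providers let customers pay for a better place in line. Such payments can respond to demand even if the price list never changes, because a good place is worth more on a busy day. A provider who cannot adjust prices may therefore still collect more per customer when demand is high.

Haviv and Randhawa (2014), hereafter HR, ask how much a firm loses by posting one price without knowing the arrival rate. They assume first-come, first-served (FCFS) service and find that the answer depends on the valuation distribution. For uniform valuations, the best price guarantees between 75% and 100% of the optimal revenue. For exponential valuations truncated at a high level, the guarantee is arbitrarily close to zero.

In their model all customers are equally impatient, so a firm that knows the arrival rate gains nothing by selling priority. We ask whether an uninformed firm gains: *can the order of service substitute for demand information?* We retain HR's customers and benchmark, and let the firm commit to a menu of up-front prices and a scheduling rule. The rule may not idle the server, and it may not carry information from one busy period to the next. The firm thus cannot learn the arrival rate over time.

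We obtain three results.

First, under HR's assumption on valuations, the substitution is perfect. We construct a preemptive priority lottery whose unique equilibrium, at every arrival rate, has all joining customers paying the price that an informed firm would post (Theorem 1). If valuations are bounded, keeping only $N$ of its options loses a fraction $O(1/N^2)$ of the revenue. For uniform valuations on $[0,v]$, preemption is unnecessary and the rule is simple:

> Charge $v/2$ plus a tip $b>0$ of the customer's choice. Give her the ticket $U/\sqrt b$, where $U$ is uniform on $(0,1)$. Whenever the server becomes free, serve the lowest ticket.

This rule is exactly optimal for every arrival rate, every positive delay cost, and every service time distribution with finite variance.

Second, HR's assumption is close to necessary. For a regular distribution, some menu has an optimal equilibrium at all arrival rates, whatever the delay cost, if and only if two conditions hold above the monopoly price: the density is nonincreasing, and the hazard rate never falls below its value at that price (Theorem 2).

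Third, we determine what survives without the assumption. The best guarantee is $3/4$ over distributions with nondecreasing hazard rate, and $1/2$ over regular distributions (Theorem 3). A single price guarantees no positive fraction over either class.

## 2. Connections to Literature

The closest paper is HR, from which we take the model, the benchmark, and Assumption 1. Later robust treatments of unobservable queues, such as van Eekelen et al. (2023) and van Eck et al. (2024), also optimize a single price. Chen et al. (2024) instead learn a price from data. In our setting the prices never move and nothing is estimated.

Bidding for position goes back to Kleinrock (1967) and Glazer and Hassin (1986). Hassin (1995) shows that preemptively serving the highest bidder induces the socially optimal arrival rate. His rule uses no demand information, and it works because the lowest bidder bears the marginal social cost of congestion. We rely on this observation throughout. Combined with an entry fee, it readily gives revenue optimality in the special case of exponential valuations. Afèche and Mendelson (2004) and Haviv and Winter (2020) study revenue from priorities when the market is known.

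Haviv and Oz (2018) attain the social optimum through random preemptive priorities that customers see before joining. Haviv and van der Wal (1997) and Haviv and Ravner (2016) obtain pure equilibria when customers buy relative or accumulating priority. Our contribution is to design the price of a random priority so that the equilibrium payment follows a prescribed function of the unknown load, and to establish limits on which functions any menu can follow.

We also borrow three ideas from economics. Noisy rankings as an incentive device come from Lazear and Rosen (1981). A schedule that passes through the optimum for every demand realization appears in Klemperer and Meyer (1989). The link between demand curvature and cost pass-through is classical (see Weyl and Fabinger 2013).

## 3. Framework

### 3.1. Model

Potential customers arrive in a Poisson stream of rate $\lambda>0$, and service requirements are exponential with rate $\mu$. A customer's wait is her time in the system less her service requirement, and it costs her $h>0$ per unit of time. Customers do not see the queue and cannot leave after joining.

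Valuations are i.i.d. with distribution $F$, tail $\bar F$, and support $[0,v]$, where $v\le\infty$. The density $f$ is positive and continuously differentiable on $(0,v)$. We assume throughout that $F$ is *regular*, by which we mean that the virtual value $\varphi(x)=x-\bar F(x)/f(x)$ of Myerson (1981) satisfies $\varphi'>0$ and $\varphi(x)\to v$ as $x\to v$. The limit condition is automatic if $v<\infty$, and both conditions hold if the hazard rate $f/\bar F$ is nondecreasing. The zero $r$ of $\varphi$ maximizes $x\bar F(x)$, and we call it the *monopoly price*.

For a joining rate $\gamma<\mu$, put $\rho=\gamma/\mu$ and $k=h/\mu$, and define

$$c(\gamma)=\frac{k\rho}{1-\rho},\qquad m(\gamma)=(\gamma c(\gamma))'=\frac{k}{(1-\rho)^2}-k,\qquad e(\gamma)=m(\gamma)-c(\gamma)=\gamma c'(\gamma). \tag{1}$$

These are the average delay cost, the marginal delay cost, and the externality. Each is convex, strictly increasing, and zero at zero. Moreover, $m'=2c'+\gamma c''$, so $m\ge 2c$.

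Under FCFS, a price $p$ earns $R(\lambda,p)=p\gamma$, where $\gamma=\lambda\bar F(p+c(\gamma))$. We write $p^*(\lambda)$ for the optimal price and $R^*(\lambda)$ for its revenue.

A *menu* consists of a measurable set of options $a$, up-front prices $p(a)\ge0$, and a scheduling rule. The rule keeps the server busy whenever a customer is present, and may preempt without loss of work. It may use independent randomization and the history of the current busy period: the options chosen, and the arrival and departure times measured from the start of that period. It does not see remaining service requirements. A menu may depend on $F$, $h$, and $\mu$, but not on $\lambda$.

Let $D(a;\gamma,\sigma)$ be the steady-state expected delay cost of a customer who chooses $a$ when the others join at rate $\gamma$ and choose independently according to $\sigma$. The pair $(\gamma,\sigma)$ is an *equilibrium* if

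$$\gamma=\lambda\bar F(\theta),\qquad\text{where }\theta=\inf_a\{p(a)+D(a;\gamma,\sigma)\}, \tag{2}$$

and, when $\gamma>0$, $\sigma$-almost every option attains the infimum.

Under every such rule, the number in the system evolves as under FCFS. Little's law then gives $\int D\,d\sigma=c(\gamma)$. In an equilibrium with $\gamma>0$ and average payment $\bar p=\int p\,d\sigma$, we therefore have

$$\theta=\bar p+c(\gamma). \tag{3}$$

Its revenue is $\gamma\bar p=R(\lambda,\bar p)\le R^*(\lambda)$. Thus allowing menus does not raise the benchmark.

### 3.2. Preliminary Analysis

We first express the optimal price in terms of the joining rate. Let $\psi=\varphi^{-1}$ on $[0,v)$. If $v<\infty$, extend it by $\psi(y)=y$ for $y\ge v$. Define

$$\pi(\gamma)=\psi(m(\gamma))-c(\gamma),\qquad 0\le\gamma<\mu. \tag{4}$$

This curve starts at $\pi(0)=r$ and does not involve $\lambda$.

**Lemma 1.** *The optimal joining rate $\gamma^*$ is the unique solution of $\gamma=\lambda\bar F(\psi(m(\gamma)))$, and $p^*(\lambda)=\pi(\gamma^*)$. Every $\gamma$ with $0<m(\gamma)<v$ is optimal for some $\lambda$. Also, $R^*(\lambda)/\lambda\le r\bar F(r)$, with equality in the limit $\lambda\to0$.*

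HR impose the following condition to make $p^*(\lambda)$ increasing.

**Assumption 1.**

1. *The density is nonincreasing on $[r,v)$.*
2. *The hazard rate is nondecreasing on $(0,v)$.*

Its two parts bound the growth of $\pi$ from opposite sides.

**Lemma 2.** *Under Assumption 1.1, $\psi$ has slope at least $1/2$ and $\pi$ is strictly increasing. Under Assumption 1.2, $\psi$ has slope at most $1$ and $e-\pi$ is nondecreasing.*

All proofs are in the appendix.

## 4. Performance of Demand-Independent Menus

### 4.1. Analysis

Call a curve $p:[0,\mu)\to[0,\infty)$ *admissible* if $p(0)<v$ and both $p$ and $e-p$ are nondecreasing. Such a curve is locally Lipschitz.

The *lottery for $p$* has options $t\in(0,\mu)$. Option $t$ costs $p(t)$ and carries the weight

$$w(t)=\exp\int_{\mu/2}^{t}\frac{p'(s)}{e(s)}\,ds. \tag{5}$$

After paying, a customer with weight $w$ receives the ticket $U/w$, where $U$ is an independent uniform variable on $(0,1)$. Lower tickets have preemptive priority. Two options have the same price exactly when they have the same weight, and we treat them as one.

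**Proposition 1.** *If $p$ is admissible, its lottery has a unique equilibrium for every $\lambda>0$. The joining rate is the unique solution of $\gamma=\lambda\bar F(p(\gamma)+c(\gamma))$, and every joining customer pays $p(\gamma)$.*

To see the idea, suppose that everyone buys option $t$ and the joining rate is $\gamma$. A customer who reduces her weight by one percent has a one percent chance of falling behind everyone, and otherwise keeps a uniformly random rank. This costs her one percent of $e(\gamma)$. By (5), it saves her approximately one percent of $e(t)$. The two effects balance when $t=\gamma$. Admissibility makes price a convex function of weight, which lets us rule out large deviations and mixed equilibria.

Under Assumption 1, Lemma 2 says that $\pi$ is admissible. Lemma 1 and Proposition 1 then give our main result.

**Theorem 1.** *Suppose Assumption 1 holds. For every $\lambda>0$, the lottery for $\pi$ has a unique equilibrium. Every joining customer pays $p^*(\lambda)$, and the firm earns $R^*(\lambda)$.*

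Each customer has the same payment and expected wait as under an informed FCFS firm. Nobody obtains an expected advantage in equilibrium. Payments above $r$ are sustained by the risk of falling behind.

### 4.2. Uniform and Related Valuations: An Illustration

The weights in (5) generally depend on $h$ and $\mu$. For the uniform, triangular, and exponential distributions that HR use as examples, this dependence can be removed.

**Proposition 2.** *Each of the following menus has a unique equilibrium for all $\lambda,\mu,h>0$, and in it every joining customer pays $p^*(\lambda)$.*

1. *For $\bar F(x)=(1-x/v)^n$ with $n\ge1$: charge $v/(n+1)$ plus a tip $b>0$, and issue the ticket $U/b^{n/(n+1)}$. Independently in each busy period, make priority preemptive with probability $1-1/n$ and nonpreemptive otherwise.*
2. *For exponential valuations: charge the mean valuation plus a tip $b>0$, issue the ticket $U/b$, and use preemptive priority.*

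*For $n=1$, the conclusion also holds in every $M/G/1$ queue with finite service time variance, where $p^*(\lambda)$ is the optimal FCFS price in that queue.*

**Example 1.** Let valuations be uniform on $[0,1]$, with $\mu=1$ and $h=0.2$. The firm charges $0.5$ and serves in increasing order of $U/\sqrt b$. The equilibrium tip is $0.1\,\rho^2/(1-\rho)^2$. At $\lambda=2.5$, customers join at rate $0.5$ and tip $0.1$, so they pay $p^*(2.5)=0.6$.

### 4.3. Finite Menus

A continuum of options is not needed for good performance.

**Proposition 3.** *Suppose Assumption 1 holds and $v<\infty$. There is a constant $C=C(F,h,\mu)$ with the following property. For every $N$, the lottery for $\pi$ can be restricted to $N$ options so that, for every $\lambda$, an equilibrium exists and every equilibrium earns at least $(1-C/N^2)R^*(\lambda)$.*

## 5. Discussion

### 5.1. How Much of Assumption 1 Is Needed?

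One might hope that a more elaborate rule could follow any price curve. The next lemma shows that two obstacles apply to all menus. Payments cannot exceed the lowest price by more than the externality, and in light traffic they cannot fall appreciably as the load rises.

**Lemma 3.** *Fix any menu, and let $p_{\min}=\inf_a p(a)$.*

1. *Every equilibrium has $\theta\le p_{\min}+m(\gamma)$. If $\gamma>0$, then $p_{\min}\le\bar p\le p_{\min}+e(\gamma)$.*
2. *If two equilibria, possibly for different arrival rates, have loads $0<\rho_1<\rho_2\le1/2$, then their average payments satisfy*
$$\bar p_1-\bar p_2\le 23k\,\rho_1\rho_2\,\frac{\rho_1+\rho_2}{\rho_2-\rho_1}.$$

These obstacles determine when demand information can be dispensed with at all delay costs.

**Theorem 2.** *Fix $\mu$ and a regular distribution $F$. The following are equivalent.*

*(a) For every $h>0$, there is a menu that has, for every $\lambda>0$, an equilibrium earning $R^*(\lambda)$.*

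*(b) On $[r,v)$, the density is nonincreasing and $f(x)/\bar F(x)\ge f(r)/\bar F(r)$.*

Thus Assumption 1.1 is necessary as it stands, and Assumption 1.2 is necessary in a weakened form. Unlike Theorem 1, Theorem 2 does not assert that the equilibrium is unique.

When exact optimality fails, a constant fraction remains available.

**Theorem 3.**

1. *If $F$ has a nondecreasing hazard rate, the lottery for $p(t)=\frac34\max_{0\le s\le t}\pi(s)$ earns at least $\frac34R^*(\lambda)$ in its unique equilibrium, for every $\lambda$.*
2. *If $F$ is regular, the lottery for $p(t)=r/2+e(t)$ earns at least $\frac12R^*(\lambda)$ in its unique equilibrium, for every $\lambda$.*
3. *Both constants are best possible. For any larger constant, there are a distribution in the corresponding class and a delay cost such that, for every menu, no equilibrium attains that fraction of $R^*(\lambda)$ at some $\lambda$.*

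The lottery in part 2 charges $r/2$ plus a tip $b$ and issues the ticket $U/b$, so it requires only the monopoly price. The lotteries in Theorem 3 are designed for the worst distribution in each class and need not be best for a particular one.

Table 1 collects the guarantees. The zeros follow from HR's Example 1, whose truncated exponential distributions belong to all three classes.

**Table 1. Best fraction of $R^*(\lambda)$ that can be guaranteed throughout each class**

| Valuations | Single price | Fixed menu |
|---|---|---|
| Assumption 1 | 0 | 1 |
| Nondecreasing hazard rate | 0 | 3/4 |
| Regular | 0 | 1/2 |

### 5.2. Social Optimization

Welfare is concave in $\gamma$, with derivative $\theta-m(\gamma)$. Proposition 1 with $p=e$ therefore shows that tickets $U/b$ with no entry fee maximize welfare at every arrival rate. This is the outcome of Hassin's (1995) auction, reached here with equal payments. A planner needs the full price $\theta$ to rise one for one with $m$, which an auction delivers. A monopolist needs it to rise at the rate $\psi'$, and the weights (5) supply that adjustment.

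## 6. Conclusion

Under HR's assumptions, the entire cost of not knowing the arrival rate can be removed by selling randomized priority at fixed prices. The two parts of their assumption acquire an operational meaning. One makes the optimal payment rise with congestion, and the other keeps that rise within what customers will pay to avoid being last.

The analysis relies on a common linear delay cost and on customers who anticipate their expected waits. With heterogeneous delay costs, priorities would have to sort customers as well as respond to demand. Whether one fixed menu can do both is a question we leave open.

## Appendix. Proofs

### Proof of Lemma 1

Revenue at a joining rate $\gamma\in(0,\min\{\lambda,\mu\})$ is

$$J(\gamma)=\gamma\bar F^{-1}(\gamma/\lambda)-\gamma c(\gamma),\qquad\text{with}\quad J'(\gamma)=\varphi(\bar F^{-1}(\gamma/\lambda))-m(\gamma). \tag{6}$$

The derivative is strictly decreasing, positive near zero, and negative near the right endpoint. Its zero $\gamma^*$ has threshold $\theta^*=\psi(m(\gamma^*))$ and price $\theta^*-c(\gamma^*)=\pi(\gamma^*)$. This price is positive because $\theta^*\ge m(\gamma^*)>c(\gamma^*)$. Any $\gamma$ with $0<m(\gamma)<v$ is optimal for $\lambda=\gamma/\bar F(\psi(m(\gamma)))$.

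Finally, $R(\lambda,p)\le\lambda p\bar F(p)$, and $R(\lambda,r)\ge\lambda r\bar F(r+c(\lambda))$ for $\lambda<\mu$. ∎

### Proof of Lemma 2

We have $\varphi'=2+\bar Ff'/f^2=1-(\bar F/f)'$. Assumption 1.1 is therefore equivalent to $\varphi'\le2$ on $[r,v)$, and Assumption 1.2 to $\varphi'\ge1$. This gives the slope bounds, which the extension of $\psi$ also satisfies. The remaining claims follow from $m'>2c'$ on $(0,\mu)$ and $e-\pi=m-\psi(m)$. ∎

### Proof of Proposition 1

*Step 1: price is convex in weight.* Define $P$ on the interval of available weights by $P(w(t))=p(t)$. Almost everywhere, $(\log(e/w))'=(e'-p')/e\ge0$, so $e/w$ is nondecreasing. For all $s,t$,

$$p(s)-p(t)=\int_t^s\frac{e(u)}{w(u)}\,w'(u)\,du\ \ge\ \frac{e(t)}{w(t)}\,(w(s)-w(t)).$$

Hence $P$ is convex, and $e(t)/w(t)$ is a subgradient at $w(t)$.

*Step 2: delay is convex in weight.* Suppose that tickets better than a given customer's arrive at rate $y$. She finds expected work $y/(\mu(\mu-y))$ ahead of her. Adding her own $1/\mu$, and dividing by $1-y/\mu$ to account for later arrivals, gives the expected sojourn time $\mu/(\mu-y)^2$. Her delay cost is thus $m(y)$.

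Fix $\gamma>0$ and a distribution $\sigma$ of weights. Tickets have the continuous distribution function $H(x)=\int\min\{1,wx\}\,\sigma(dw)$. The delay cost of weight $w$ satisfies

$$D(w)=w\int_0^{1/w}m(\gamma H(x))\,dx,\qquad -D'(w)=\int_0^{1/w}x\,d\big[m(\gamma H(x))\big]. \tag{7}$$

The last integral is nonincreasing in $w$, so $D$ is convex. Let $\underline w$ be the infimum of the support of $\sigma$. Since $H$ is strictly increasing on $[0,1/\underline w)$, with $1/0=\infty$, $D$ is strictly convex on the weights $w\ge\underline w$. At most one of these weights minimizes $P+D$. In equilibrium, $\sigma$ is therefore a point mass, say at $w_0$.

*Step 3: the common weight.* For this point mass, (7) gives

$$-D'(w_0)=\frac1{w_0}\Big(m(\gamma)-\int_0^1m(\gamma u)\,du\Big)=\frac{e(\gamma)}{w_0}.$$

By convexity, $w_0$ is a best response if and only if $e(\gamma)/w_0$ is a subgradient of $P$ at $w_0$. Step 1 shows that this holds for $w_0=w(\gamma)$. It holds for no other $w_0$, because subgradients are nondecreasing while $w\mapsto e(\gamma)/w$ is strictly decreasing.

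*Step 4: the joining rate.* Since $p(0)<v$, there is no equilibrium with $\gamma=0$. By (2) and (3), the remaining condition is $\gamma=\lambda\bar F(p(\gamma)+c(\gamma))$. Its right side is continuous, nonincreasing, positive at zero, and tends to zero as $\gamma\to\mu$. There is exactly one solution. ∎

### Proof of Proposition 2

For exponential valuations, $r$ is the mean and $\pi=r+e$. The weight (5) is then proportional to the tip $e(t)$, and Theorem 1 applies.

For part 1, put $\kappa=n/(n+1)$, $q=1-1/n$, and $z=\rho/(1-\rho)$. Then $r=v/(n+1)$ and $\psi(y)=r+\kappa y$ on $[0,v)$. Also, $c=kz$ and $m=k(z^2+2z)$.

Under nonpreemptive priority, a customer outranked by a fraction $u$ of the flow has expected wait $\gamma\,\mathbb E[S^2]/(2(1-\rho u)^2)$, where $S$ is a service time. This formula holds in the $M/G/1$ queue (Cobham 1954, Kleinrock 1967). Busy periods do not depend on the rule, so in our menu her delay cost is

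$$g(u)=q\,m(\gamma u)+(1-q)\frac{k\rho}{(1-\rho u)^2}.$$

This function is continuous and strictly increasing, with $\int_0^1g=c$ and $g(1)-c=k(z^2+qz)$.

The price $P(w)=r+w^{1/\kappa}$ is convex. The arguments of Steps 2 and 3 apply with $g(u)$ in place of $m(\gamma u)$. They show that all customers choose the weight satisfying $wP'(w)=g(1)-c$. The tip is therefore

$$b=\kappa k(z^2+qz)=\kappa m(\gamma)-c(\gamma),$$

where we used $\kappa q=2\kappa-1$. The joining equation becomes $\gamma=\lambda\bar F(r+\kappa m(\gamma))$. Its unique solution is $\gamma^*$, and the payment is $\pi(\gamma^*)$.

For $n=1$ there is no preemption. In an $M/G/1$ queue, set $\mu=1/\mathbb E[S]$ and $k=h\,\mathbb E[S^2]/(2\mathbb E[S])$. The Pollaczek–Khinchine formula gives (1), and both Lemma 1 and the argument above are unchanged. ∎

### Proof of Proposition 3

Define $\hat\gamma$ by $c(\hat\gamma)=v$. Keep the options $t_i=i\hat\gamma/N$ for $1\le i\le N$, with weights $w_i=w(t_i)$. Implied constants below depend only on $F,h,\mu$.

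*Existence.* On the product of $[0,\hat\gamma]$ and the simplex, map $(\gamma,\sigma)$ to the pairs consisting of $\min\{\hat\gamma,\lambda\bar F(\theta)\}$ and a mixed best response. Delay costs are continuous, so Kakutani's theorem gives a fixed point. It cannot have $\gamma=\hat\gamma$, because (3) would then give $\theta\ge v$. Hence it is an equilibrium.

*Location of the chosen options.* By enlarging $C$, we may assume that $\pi(t_1)<v$. Every equilibrium then has $0<\gamma<\hat\gamma$. Let $i$ and $j$ be the lowest and highest indices used. The strict convexity in Step 2 gives $j\le i+1$.

We have $\min\{1,w_ix\}\le H(x)\le w_jx$ and $\int_0^\omega u\,d[m(\gamma u)]=\omega e(\omega\gamma)$. Thus (7) yields

$$\frac{\omega\,e(\omega\gamma)}{w_j}\le -D'(w)\le\frac{e(\gamma)}{w_i},\qquad\text{where }\omega=\min\{1,w_i/w\}.$$

If $i>1$, option $i-1$ is no better than option $i$, so every subgradient of $P+D$ at $w_{i-1}$ is nonpositive. This gives $e(t_{i-1})/w_{i-1}\le e(\gamma)/w_i$, and hence $\gamma\ge t_i-\hat\gamma/N$. That bound is trivial for $i=1$.

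If $j<N$, every subgradient at $w_{j+1}$ is nonnegative. With $\omega=w_i/w_{j+1}$, we obtain

$$e(t_{j+1})\ge\omega e(\omega\gamma)\ge e(\omega^2\gamma).$$

Let $L=\sup_{0<t\le\hat\gamma}te'(t)/e(t)<\infty$. Since $e/w$ is nondecreasing, $1/\omega\le e(t_{j+1})/e(t_i)\le(1+2/i)^L$. Therefore

$$\gamma\le t_i(1+2/i)^{2L+1}=t_i+O(1/N).$$

If $j=N$, then $\gamma<\hat\gamma\le t_i+\hat\gamma/N$. In all cases, $|\gamma-t_i|=O(1/N)$.

*Revenue.* Since $\pi$ is Lipschitz on $[0,\hat\gamma]$, we have $|\theta-\psi(m(\gamma))|=|\bar p-\pi(\gamma)|=O(1/N)$. Here $\theta\in(r,v)$ and $\psi$ has slope at least $1/2$, so $|J'(\gamma)|=|\varphi(\theta)-m(\gamma)|=O(1/N)$.

Between $\gamma$ and $\gamma^*$ the threshold exceeds $r$, and so

$$-J''=\frac{\varphi'}{\lambda f}+m'\ge\frac1{\lambda f(r)}+m'(0).$$

Strong concavity gives $R^*(\lambda)-J(\gamma)=O(\min\{\lambda,1\}/N^2)$. Finally, $R^*(\lambda)/\min\{\lambda,1\}$ is bounded away from zero, by Lemma 1 and the monotonicity of $R^*$. ∎

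### Proof of Lemma 3

*Part 1.* A customer leaves no later than the end of her busy period. That time does not depend on the rule, and a customer with the lowest preemptive priority leaves exactly then. Hence $D(a;\gamma,\sigma)\le m(\gamma)$ for all $a$. The claims follow from (2) and (3).

*Part 2.* Measure time in units of $1/\mu$, so that waiting costs $k$ per unit. Tag a customer who arrives at time zero with option $a$ and requirement $S_0$. Let $X$ be her wait, and let $Y\ge X$ be the time until her busy period ends, less $S_0$. For $\rho\le1/2$,

$$\mathbb EY=(1-\rho)^{-2}-1\le2\rho+8\rho^2.$$

Now consider a system with only one other customer, who arrives at time $s\in\mathbb R$ with option $b$ and requirement $S_1$. Denote the corresponding quantities by $X_{ab}(s)$ and $Y(s)$. Then

$$0\le X_{ab}(s)\le Y(s)\le S_1\mathbf 1\{-S_1<s<S_0\},\qquad \mathbb EY(s)=\exp(-|s|).$$

The two customers' waits add up to the time during which both are present. They meet with probability $\exp(-|s|)$, and if they meet, the first departure takes mean time one under every rule. Consequently $d(a,b)=\int\mathbb EX_{ab}(s)\,ds$ satisfies

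$$d(a,b)+d(b,a)=2. \tag{8}$$

Return to the full system and put $T=S_0+S_1$. A pair of customers who meet form a busy period by themselves if the remaining customers leave the system empty at time $\min\{0,s\}$ and none arrives in the next $T$ units. Given $s,S_0,S_1$, this has probability $(1-\rho)\exp(-\rho T)\ge1-\rho(1+T)$. On this event the rule acts as in the two-customer system.

These events are disjoint for different partners of the tagged customer. Summing over the Poisson arrivals by the Mecke formula, and using $Y\ge X$ elsewhere, we get

$$\mathbb E(Y-X)\ge\rho\int(2-d(a,b))\,\sigma(db)-\rho^2\,\mathbb E[S_1T(1+T)].$$

The last expectation equals $\frac12\mathbb E[T^2+T^3]=15$. Hence

$$D(a;\gamma,\sigma)\le k\rho\int d(a,b)\,\sigma(db)+23k\rho^2. \tag{9}$$

Let $\delta=\iint d(a,b)\,\sigma_2(da)\,\sigma_1(db)$. In neither equilibrium can a customer gain by adopting the other's distribution of options. By (3), (8), (9), and $c(\gamma)\ge k\rho$,

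$$\bar p_1-\bar p_2\le k\rho_1(\delta-1)+23k\rho_1^2,\qquad \bar p_2-\bar p_1\le k\rho_2(1-\delta)+23k\rho_2^2.$$

Dividing these inequalities by $\rho_1$ and $\rho_2$, respectively, and adding them proves the claim. ∎

### Proof of Theorem 2

Since $\bar F(r)/f(r)=r$, the hazard rate condition in (b) says that $x-\varphi(x)\le r$ on $[r,v)$. Equivalently, $\psi(y)\le r+y$ on $[0,v)$.

*(a) implies (b).* By (6), an equilibrium earning $R^*(\lambda)$ has joining rate $\gamma^*$ and average payment $\pi(\gamma^*)$. Lemmas 1 and 3 give

$$p_{\min}\le\pi(\gamma)\le p_{\min}+e(\gamma)\qquad\text{whenever }0<m(\gamma)<v.$$

Letting $\gamma\to0$ shows that $p_{\min}=r$. The upper bound then reads $\psi(y)\le r+y$.

Next, fix $0<y_1<y_2<v$ and define $\gamma_i$ by $m(\gamma_i)=y_i$. As $h\to\infty$, both $k\rho_i$ and $c(\gamma_i)$ tend to $y_i/2$. The bound in Lemma 3.2 is the same for every menu and is $O(1/k)$. In the limit,

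$$\psi(y_1)-y_1/2\le\psi(y_2)-y_2/2.$$

Thus $\varphi'\le2$, and hence $f'\le0$, on $(r,v)$.

*(b) implies (a).* Under (b), $\pi$ is increasing and $r\le\pi\le r+e$ on $[0,\mu)$. Offer options $t\in(0,\mu)$ at prices $\pi(t)$. For $s<t$, put

$$\omega(s,t)=1-\frac{\pi(t)-\pi(s)}{e(t)}\in[0,1].$$

Each customer draws a uniform ticket, and lower tickets have preemptive priority. Whenever exactly two distinct options $s<t$ have appeared in the current busy period, divide the tickets of those who chose $s$ by $\omega(s,t)$. If $\omega(s,t)=0$, rank them last, in their original order.

Suppose that the others join at rate $\gamma=\gamma^*$ and all choose option $\gamma$. A lone deviator does not change their relative order. As in Step 2, her delay cost is $m(\gamma u)$ when a fraction $u$ of them outranks her.

If she chooses $s<\gamma$, then with $\omega=\omega(s,\gamma)$ her delay cost is

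$$\omega c(\gamma)+(1-\omega)m(\gamma)=c(\gamma)+\pi(\gamma)-\pi(s).$$

The added delay cost equals her saving. If she chooses $t>\gamma$, then with $\omega=\omega(\gamma,t)$ her delay cost is $c(\omega\gamma)$. By convexity, her saving is

$$c(\gamma)-c(\omega\gamma)\le(1-\omega)e(\gamma)\le(1-\omega)e(t)=\pi(t)-\pi(\gamma).$$

Neither deviation is profitable. By Lemma 1, this is an equilibrium earning $R^*(\lambda)$. ∎

### Proof of Theorem 3

Write $\gamma,\theta,R$ for the equilibrium joining rate, threshold, and revenue, and use stars for their optimal counterparts.

*Part 1.* By Lemma 2, the increments of $\pi$ are at most those of $e$. The same is true of its running maximum, so $p$ is admissible.

If $\gamma\ge\gamma^*$, then $p(\gamma)\ge\frac34\pi(\gamma^*)$, and so $R\ge\frac34R^*$.

If $\gamma<\gamma^*$, then $\theta>\theta^*$ and $p(\gamma)>p^*$. Moreover, $p(\gamma)\le\frac34\psi(m(\gamma))\le\frac34\theta^*$. Put $x=p(\gamma)/\theta^*$ and $y=p^*/\theta^*$, so that $0<y<x\le3/4$. Convexity of $c$ gives

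$$\frac{\gamma}{\gamma^*}\ge\frac{c(\gamma)}{c(\gamma^*)}\ge\frac{1-x}{1-y},\qquad\text{so}\qquad\frac R{R^*}\ge\frac{x(1-x)}{y(1-y)}.$$

The last ratio is at least $1$ if $x\le1/2$, and at least $(3/16)/(1/4)=3/4$ otherwise.

*Part 2.* The curve is admissible, and $\theta=r/2+m(\gamma)$. Since $c\le m/2$, we have $R=\gamma(\theta-c(\gamma))\ge\gamma\theta/2$. There are three cases.

- If $\theta\le r$, then $R\ge(r/2)\lambda\bar F(r)\ge R^*/2$.
- If $r<\theta\le\theta^*$, then $\gamma\theta\ge\gamma^*\theta^*\ge R^*$, because $x\bar F(x)$ decreases above $r$.
- If $\theta>\theta^*$, then $\gamma<\gamma^*$ and $m(\gamma)\ge\theta/2$. Convexity gives $m(x)\ge\theta x/(2\gamma)$ for $x\ge\gamma$. Therefore
$$R^*\le R+\int_\gamma^{\gamma^*}(\theta-m(x))\,dx\le R+\frac{\gamma\theta}4\le\frac32R.$$

*Part 3, the constant $3/4$.* Take $F(x)=x^n$ on $[0,1]$. Its hazard rate is increasing, and $z_n=\max_x x\bar F(x)\to1$ as $n\to\infty$. Consider any menu.

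If $p_{\min}\le3/4$, Lemma 3 gives $R\le\lambda(3/4+e(\lambda))$ for $\lambda<\mu$. The ratio of this bound to $R^*(\lambda)$ tends to $3/(4z_n)$ as $\lambda\to0$.

If $p_{\min}>3/4$, any equilibrium with $\gamma>0$ has $k\rho\le c(\gamma)\le1-\bar p$. Hence

$$R\le\frac{\mu\,\bar p(1-\bar p)}k\le\frac{3\mu}{16k}.$$

As $\lambda\to\infty$, the FCFS price $1/2$ drives $c(\gamma)$ to $1/2$, and its revenue tends to $\mu/(2+4k)$. The limiting ratio is thus at most $3/4+3/(8k)$. Taking $n$ and $k$ large proves the claim.

*Part 3, the constant $1/2$.* Normalize $\mu=1$ and take $\bar F(x)=(1+x)^{-\alpha}$ with $\alpha>1$. This distribution is regular, since $\varphi(x)=x-(1+x)/\alpha$. Choose $B$, depending only on $\alpha$, such that $x\bar F(x)\le r\bar F(r)/2$ for $x>B$.

If $p_{\min}>B$, then $R\le\lambda r\bar F(r)/2$. By Lemma 1, the limiting ratio as $\lambda\to0$ is at most $1/2$, whatever the value of $h$.

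For menus with $p_{\min}\le B$, set

$$h=M^2,\qquad\gamma_0=1/M,\qquad\theta_0=B+m(\gamma_0),\qquad\lambda=\gamma_0/\bar F(\theta_0).$$

Every equilibrium has $\theta\le B+m(\gamma)$, which forces $\gamma\ge\gamma_0$. As $M\to\infty$, we have $m(\gamma_0)/M\to2$. For large $M$, therefore, $\varphi(\theta_0)<m(\gamma_0)$, and $J$ is decreasing beyond $\gamma_0$. It follows that

$$R\le J(\gamma_0)=\gamma_0(B+e(\gamma_0))\longrightarrow1.$$

On the other hand, for any fixed $\delta\in(0,1)$,

$$R^*\ge J(\delta\gamma_0)=\delta\gamma_0\big[(1+\theta_0)\delta^{-1/\alpha}-1-c(\delta\gamma_0)\big]\longrightarrow2\delta^{1-1/\alpha}-\delta^2.$$

Choose $\delta$ small, then $\alpha$ close to $1$, and then $M$ large. These choices do not depend on the menu, and they bring the upper bound on $R/R^*$ arbitrarily close to $1/2$. ∎

## References

Afèche P, Mendelson H (2004) Pricing and priority auctions in queueing systems with a generalized delay cost structure. *Management Sci.* 50(7):869–882.

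Chen X, Liu Y, Hong G (2024) An online learning approach to dynamic pricing and capacity sizing in service systems. *Oper. Res.* 72(6):2677–2697.

Cobham A (1954) Priority assignment in waiting line problems. *Oper. Res.* 2(1):70–76.

Glazer A, Hassin R (1986) Stable priority purchasing in queues. *Oper. Res. Lett.* 4(6):285–288.

Hassin R (1995) Decentralized regulation of a queue. *Management Sci.* 41(1):163–173.

Haviv M, Oz B (2018) Self-regulation of an unobservable queue. *Management Sci.* 64(5):2380–2389.

Haviv M, Randhawa RS (2014) Pricing in queues without demand information. *Manufacturing Service Oper. Management* 16(3):401–411.

Haviv M, Ravner L (2016) Strategic bidding in an accumulating priority queue: Equilibrium analysis. *Ann. Oper. Res.* 244:505–523.

Haviv M, van der Wal J (1997) Equilibrium strategies for processor sharing and random queues with relative priorities. *Probab. Engrg. Inform. Sci.* 11(4):403–412.

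Haviv M, Winter E (2020) An optimal mechanism charging for priority in a queue. arXiv:2002.06533.

Kleinrock L (1967) Optimum bribing for queue position. *Oper. Res.* 15(2):304–318.

Klemperer PD, Meyer MA (1989) Supply function equilibria in oligopoly under uncertainty. *Econometrica* 57(6):1243–1277.

Lazear EP, Rosen S (1981) Rank-order tournaments as optimum labor contracts. *J. Political Econom.* 89(5):841–864.

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

van Eck TSG, Kleer P, van Leeuwaarden JSH (2024) Distributionally robust monopoly pricing: Switching from low to high prices in volatile markets. arXiv:2403.19486.

van Eekelen WJEC, Hanasusanto GA, Hasenbein JJ, van Leeuwaarden JSH (2023) Second-order bounds for the M/M/s queue with random arrival rate. arXiv:2310.09995.

Weyl EG, Fabinger M (2013) Pass-through as an economic tool: Principles of incidence under imperfect competition. *J. Political Econom.* 121(3):528–583.
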